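# Mean Peak Age of Information under Bufferless Memoryless Queues in Tandem: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson source sends updates to a monitor through $N$ bufferless exponential servers in tandem, with arbitrary service rates. Sinha, Singhvi, Mankar and Dhillon evaluated the mean peak age of information (PAoI) of this system by recursions, separately for the *preemptive* and *non-preemptive* policies. We give one short argument for both policies. Letting updates merge instead of discarding them reduces the problem to two consecutive updates, and a reflection makes these two independent. The result is a pair of explicit formulas, derived without any recursion, which show that the order of the servers does not affect the mean PAoI. The original recursive formulas follow from the merging step by conditioning.

## I. Introduction

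The age of information (AoI) is the time since the newest update held by a monitor was generated. Its value just before a delivery is the peak age. When updates cross several bufferless servers, some are lost at each hop, and the survivors are a biased sample. Preemption favors updates that outrun their successors, while non-preemption favors updates that stay behind their predecessors. This bias is the difficulty in computing the mean PAoI. We show that, for Poisson arrivals and exponential services, both biases come from conditioning on the same event, and that a symmetry puts this event in explicit form.

*Related works:* The AoI was introduced in [1] and the PAoI in [2]. Yates [3] found the mean AoI of $N$ preemptive memoryless servers in tandem using stochastic hybrid systems. The stationary age in preemptive memoryless networks was later characterized in [4], [5]. Short non-preemptive tandems were treated in [6].

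The closest work is that of Sinha, Singhvi, Mankar and Dhillon [7], whose Theorems 1 and 2 give the mean PAoI for every $N$ under the two policies. Theirs is the only proof we know of. It tracks a packet together with the nearest busy server, which lies behind the packet for one policy and ahead of it for the other. Eight lemmas then provide reach probabilities, conditional reach times and the distribution of that busy server.

Our tools are classical. Driving the servers by Poisson clocks is the standard graphical construction, which also underlies the fake updates of [3]. The study of throughput in bufferless lines in [8] already draws on coalescing random walks. Exchanging two paths after they meet is the reflection argument of Karlin and McGregor [9]; see [10] for a recent treatment of coalescing walks in that framework. Our contribution is to apply these tools to the peak age.

*Contributions:* For every $N$ and all positive rates, we obtain the mean PAoI under both policies from two lemmas.

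- Lemma 1 expresses both means through a single pair of consecutive updates. It gives the mean inter-departure time by linearity of expectation.
- Lemma 2 replaces this pair by two independent ones. It takes the place of all the reach probabilities and reach times.

The resulting formulas are Theorem 1. Theorem 2 recovers the exact statements of [7, Theorems 1 and 2] and needs only Lemma 1. No result of [7] is assumed.

## II. System Model

Updates are generated by a Poisson process of rate $\lambda=\mu_0>0$ and pass through servers $1,\dots,N$ to a monitor. Server $j$ holds at most one update and has exponential service times of rate $\mu_j>0$, independent of everything else. The rates need not be distinct, and the system starts empty. When an update reaches a busy server, the preemptive policy (P) discards the update in service and the non-preemptive policy (NP) discards the newcomer.

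Let $T_k$ be the time from generation to delivery of the $k$-th delivered update, and let $Y_k$ be the time between deliveries $k-1$ and $k$. The age just before delivery $k$ is $Y_k+T_{k-1}$. Bars denote long-run averages over $k$, which exist almost surely by Lemma 1 below. The mean PAoI is therefore

$$\bar{\mathcal A}=\bar Y+\bar T. \tag{1}$$

The mean AoI $\Delta$ is the long-run time average of the age.

We run both policies on the same independent Poisson clocks $0,\dots,N$, where clock $j$ has rate $\mu_j$. Clock $0$ generates the updates. A ring of clock $j\ge1$ completes the service at server $j$, if one is in progress. By memorylessness, this gives each system its correct law.

## III. Age under Preemptive and Non-preemptive Queues in Tandem

On the same clocks, consider a *merging system* that discards nothing. When clock $j\geq 1$ rings, all updates at server $j$ move forward together. Updates that *meet*, that is, occupy the same server, thus travel as one batch from then on.

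Fix two consecutive updates $n$ and $n+1$, and measure time from the generation of update $n$. Define:

- $S$, the generation time of update $n+1$;
- $A$ and $B$, the times at which updates $n$ and $n+1$ reach the monitor in the merging system;
- $G$, the event that they never meet, and $p=\mathbb P(G)$.

Note that $p>0$, since $G$ occurs whenever $A<S$.

**Lemma 1.** *Under both policies, $\bar Y=\mathbb E[B-A\mid G]=1/(\lambda p)$. Moreover,*

$$\bar T_{\rm P}=\mathbb E[A\mid G]\qquad\text{and}\qquad \bar T_{\rm NP}=\mathbb E[B-S\mid G].$$

*Proof.* There is no overtaking, so each batch consists of consecutive updates, and an arriving batch is newer than the batch it joins. By induction on the rings, the three systems have the same busy servers, with P holding the newest member of each batch and NP the oldest.

The event $G$ occurs exactly when update $n$ is the newest member of one delivered batch and update $n+1$ is the oldest member of the next. These two deliveries are $B-A$ apart. At the first, P delivers update $n$, which has spent time $A$ in the system. At the second, NP delivers update $n+1$, which has spent time $B-S$. Each pair of successive deliveries arises in this way from exactly one $n$.

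In the merging system, each update spends independent exponential times of rates $\mu_1,\dots,\mu_N$ at the servers. Hence $A$ and $B-S$ have the same finite mean, and $\mathbb E[B-A]=1/\lambda$. Since $B=A$ outside $G$, we get $\mathbb E[B-A\mid G]=1/(\lambda p)$.

Finally, the stretches of the clocks between successive generations are i.i.d., and $(A,B,S,\mathbf 1_G)$ is a fixed function of the stretches from generation $n$ onward. By the ergodic theorem, averages over the indices $n$ at which $G$ occurs converge almost surely to conditional expectations given $G$. ∎

We now put the conditioning in explicit form. Let $X$, $X'$ and $S$ be independent, where $S$ is exponential of rate $\lambda$ and each of $X,X'$ is a sum of independent exponentials of rates $\mu_1,\dots,\mu_N$. Thus $X$ and $X'$ are two copies of the time needed to cross an otherwise empty line. Put

$$H=\{|X-X'|<S\}.$$

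**Lemma 2.** *We have $\mathbb P(H)=p$, and the law of $(A+B-S,\,S)$ given $G$ is the law of $(X+X',\,S)$ given $H$.*

*Proof.* Until they meet, the two updates use different clocks. If they meet, give update $n+1$ its own fresh clocks from then on. The two updates now move independently throughout, so we may take $X$ and $X'$ to be their crossing times. Nothing has changed on $G$, so there $X+X'=A+B-S$.

Let $W=X-X'$. Update $n$ finishes first if $W<S$ and last if $W>S$, and ties have probability zero. It can finish last only if the two updates meet.

After the first meeting, the two remaining paths are i.i.d. by the strong Markov property. Exchanging them therefore preserves probabilities. It also preserves $X+X'$ and $S$, and it reverses the finishing order. So it carries $\{W<S\}\setminus G$ onto $\{W>S\}$. Hence, for every event $C$ determined by $(X+X',S)$,

$$\begin{aligned}\mathbb P(C\cap G)&=\mathbb P(C,\ W<S)-\mathbb P(C,\ W>S)\\&=\mathbb P(C,\ W<S)-\mathbb P(C,\ W<-S)=\mathbb P(C\cap H),\end{aligned}$$

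where the second equality comes from exchanging $X$ and $X'$. ∎

The two lemmas give the mean PAoI under both policies.

**Theorem 1.** *For every $N\ge1$ and all positive rates, $p=\mathbb E\big[e^{-\lambda|X-X'|}\big]$ and*

$$\bar{\mathcal A}_{\rm P}=\mathbb E[\max(X,X')\mid H]+\frac{1+p}{2\lambda p}, \tag{2}$$

$$\bar{\mathcal A}_{\rm NP}=\mathbb E[\min(X,X')\mid H]+\frac{3-p}{2\lambda p}. \tag{3}$$

*Proof.* Since $S$ is exponential, $\mathbb P(H\mid X,X')=e^{-\lambda|X-X'|}$, and given $H$ the excess $S-|X-X'|$ has mean $1/\lambda$. Applying Lemma 1, then Lemma 2, then this observation, we get

$$\begin{aligned}\bar T_{\rm P}+\tfrac12\bar Y&=\mathbb E\Big[\tfrac{A+B}2\,\Big|\,G\Big]=\mathbb E\Big[\tfrac{X+X'+S}2\,\Big|\,H\Big]=\mathbb E[\max(X,X')\mid H]+\tfrac1{2\lambda},\\[2pt] \bar T_{\rm NP}-\tfrac12\bar Y&=\mathbb E\Big[\tfrac{A+B}2-S\,\Big|\,G\Big]=\mathbb E\Big[\tfrac{X+X'-S}2\,\Big|\,H\Big]=\mathbb E[\min(X,X')\mid H]-\tfrac1{2\lambda}.\end{aligned}$$

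Add $\frac12\bar Y$ to the first line and $\frac32\bar Y$ to the second, and use (1) with $\bar Y=1/(\lambda p)$. ∎

The terms in Theorem 1 are elementary integrals. If $f$ is the density of $X$, then $(\min(X,X'),|X-X'|)$ has density $2f(u)f(u+v)$ on $u,v>0$. Write

$$L(s,t)=2\int_0^\infty\!\!\int_0^\infty f(u)f(u+v)\,e^{-su-tv}\,du\,dv .$$

Then, at $(s,t)=(0,\lambda)$,

$$p=L,\qquad \mathbb E[\min(X,X')\mid H]=-\partial_s\log L,\qquad \mathbb E[\max(X,X')\mid H]=-(\partial_s+\partial_t)\log L. \tag{4}$$

The function $L$ is rational, because $f$ is a sum of polynomials times exponentials. When $\mu_1,\dots,\mu_N$ are distinct, $f(x)=\sum_{i=1}^Nc_ie^{-\mu_ix}$, and

$$L(s,t)=\sum_{i,j=1}^N\frac{2c_ic_j}{(\mu_i+\mu_j+s)(\mu_j+t)},\qquad c_i=\mu_i\prod_{\substack{1\le j\le N\\ j\ne i}}\frac{\mu_j}{\mu_j-\mu_i}. \tag{5}$$

The case $N=2$, worked out in the Appendix, gives the two closed forms of [7].

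**Corollary 1.** *For $N=2$,*

$$\begin{aligned}\bar{\mathcal A}_{\rm P}&=\frac1\lambda+\frac1{\mu_1}+\frac1{\mu_2}+\frac1{\lambda+\mu_1}+\frac1{\lambda+\mu_2}+\frac1{\mu_1+\mu_2}-\frac2{\lambda+\mu_1+\mu_2},\\ \bar{\mathcal A}_{\rm NP}&=\frac1\lambda+\frac2{\mu_1}+\frac2{\mu_2}+\frac1{\mu_1+\mu_2}-\frac2{\lambda+\mu_1+\mu_2}.\end{aligned}$$

### A. Mean Age of Information

The merging system also yields Yates's formula [3] for the quantity that [7, Corollary 2] computes recursively.

**Corollary 2.** *Under the preemptive policy, $\Delta=1/\lambda+\sum_{j=1}^N1/\mu_j$.*

*Proof.* On $G$, the age rises linearly from $A$ to $B$ between the two deliveries. This takes time $B-A$ and encloses area $(B^2-A^2)/2$, and both expressions vanish outside $G$. The variable $A$ has the law of $X$, and $B$ has the law of $S+X$. The ergodic theorem, applied as in Lemma 1, gives

$$\Delta=\frac{\mathbb E[B^2-A^2]}{2\,\mathbb E[B-A]}=\frac\lambda2\,\mathbb E[S^2+2SX]=\frac1\lambda+\mathbb E[X].\qquad ∎$$

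## IV. Age in Recursive Form

Theorem 1 already evaluates the mean PAoI. We now show that the recursive expressions of [7] equal it. They amount to two ways of partitioning the event $G$ in Lemma 1.

Put $\mu_{N+1}=0$ and $m_i=\sum_{j=i}^N1/\mu_j$. All the recursions of [7] have the form

$$P(a,b)=p_1+p_2,\qquad T(a,b)=\frac1{\mu_a+\mu_b}+\frac{p_1T(a+1,b)+p_2T(a,b+1)}{p_1+p_2}, \tag{6}$$

where

$$p_1=\frac{\mu_aP(a+1,b)}{\mu_a+\mu_b},\qquad p_2=\frac{\mu_bP(a,b+1)}{\mu_a+\mu_b}.$$

Here $P(a,a)=0$ for $a\le N$, and $T=0$ wherever $P=0$. Two kinds of terminal condition are used.

- For $0\le i<N$, the solution $(P_i,T_i)$ has $P_i(N,i)=1$ and $T_i(N,i)=0$, with $P_i(a,b)=0$ if $a>N$ or $b>i$. In [7] these functions are written $\mathrm P(a,b,N,i)$ and $\mathrm T(a,b,N,i)$.
- The solution $(P_*,T_*)$ has $P_*(N+1,b)=1$ and $T_*(N+1,b)=m_b$.

Define

$$\zeta_i=\frac{\mu_N\,P_i(1,0)}{\mu_N+\mu_i}\quad(0\le i<N),\qquad \eta_i=\frac{\lambda\,P_*(i,1)}{\lambda+\mu_i}\prod_{j=2}^{i-1}\frac{\mu_j}{\lambda+\mu_j}\quad(2\le i\le N+1).$$

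**Theorem 2** ([7, Theorems 1 and 2])**.** *For every $N\ge1$ and all positive rates, $\bar{\mathcal A}_{\rm P}=\bar Y+\bar T_{\rm P}$ and $\bar{\mathcal A}_{\rm NP}=\bar Y+\bar T_{\rm NP}$, where*

$$\bar Y=\frac{\sum_i\zeta_im_i}{\sum_i\zeta_i},\qquad \bar T_{\rm P}=\frac{\sum_i\zeta_i\big(T_i(1,0)+\frac1{\mu_N+\mu_i}\big)}{\sum_i\zeta_i},\qquad \bar T_{\rm NP}=\frac{\sum_i\eta_iT_*(i,1)}{\sum_i\eta_i}.$$

*Proof.* Let $(a,b)$ be the positions of updates $n$ and $n+1$, where $0$ means not yet generated and $N+1$ is the monitor. The pair starts at $(1,0)$. Until a meeting, it waits for a time of mean $1/(\mu_a+\mu_b)$ and then increases $a$ or $b$, with odds $\mu_a:\mu_b$. The wait is independent of this move and of all later ones.

Thus, as in [7], (6) is the first-step equation for the probability of reaching a target without meeting and for the conditional mean time taken. Its solution is unique because $a+b$ increases at every step. For $(P_i,T_i)$ the target is $(N,i)$. For $(P_*,T_*)$ it is the arrival of update $n+1$ at the monitor.

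Partition $G$ by the position $i$ of update $n+1$ at time $A$. In part $i$, the pair reaches $(N,i)$ and update $n$ moves next. This has probability $\zeta_i$. Given this part, $A$ has mean $T_i(1,0)+1/(\mu_N+\mu_i)$ and $B-A$ has mean $m_i$.

Partition $G$ instead by the position $i\ge2$ of update $n$ at time $S$. In part $i$, the pair runs through $(1,0),\dots,(i,0),(i,1)$ and does not meet afterwards. This has probability $\eta_i\,\mu_1/(\lambda+\mu_1)$. Given this part, $B-S$ has mean $T_*(i,1)$.

The three formulas now follow from Lemma 1 by total expectation. ∎

## V. Numerical Results and Discussion

Formulas (2) and (3) involve the service rates only through the law of $X$. So, under either policy, permuting the servers leaves the mean PAoI unchanged. This is not apparent from (6). For the preemptive mean AoI, the same invariance was noted in [3].

As an example, let $\lambda=\mu_1=\dots=\mu_N=1$. Restricted to $H$, the minimum $u$ and maximum $z$ of $X,X'$ have density $2(uz)^{N-1}e^{-2z}/((N-1)!)^2$ on $0<u<z$. Integrating gives

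$$p=\binom{2N}N4^{-N},\qquad \bar{\mathcal A}_{\rm P}=N+\frac12+\frac1{2p},\qquad \bar{\mathcal A}_{\rm NP}=\frac{N^2}{N+1}-\frac12+\frac3{2p}.$$

For $N=3$, the two means are $51/10$ and $131/20$. As a check, the recursions (6) give

$$\zeta=\big(\tfrac18,\tfrac18,\tfrac1{16}\big),\quad \big(T_i(1,0)\big)_i=\big(1,\tfrac32,2\big),\quad \eta=\big(\tfrac3{16},\tfrac3{16},\tfrac14\big),\quad \big(T_*(i,1)\big)_i=\big(\tfrac{23}6,\tfrac{10}3,3\big).$$

Theorem 2 then yields $\bar Y=16/5$, $\bar T_{\rm P}=19/10$ and $\bar T_{\rm NP}=67/20$, and hence the same two values.

## VI. Conclusion

In a line of bufferless exponential servers with Poisson input, the preemptive and non-preemptive policies deliver the newest and the oldest member of the same batches. Both mean peak ages are therefore determined by two consecutive updates that never meet. One reflection turns this condition into the inequality $|X-X'|<S$ between independent variables, which gives explicit formulas for any number of servers and any positive rates.

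## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] M. Costa, M. Codreanu, and A. Ephremides, "Age of information with packet management," in *Proc. IEEE ISIT*, 2014, pp. 1583–1587.

[3] R. D. Yates, "Age of information in a network of preemptive servers," in *Proc. IEEE INFOCOM Workshops*, 2018. arXiv:1803.07993.

[4] R. Nasser, I. Issa, and I. Abou-Faycal, "Age distribution in arbitrary preemptive memoryless networks," arXiv:2202.01297, 2022.

[5] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

[6] C. Kam and S. Kompella, "On the age of information for non-preemptive queues in tandem," *Frontiers in Communications and Networks*, vol. 3, 2022.

[7] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, "Peak age of information under tandem of queues," in *Proc. IEEE ISIT*, 2024, pp. 951–956. arXiv:2405.02705.

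[8] P. Momčilović and M. S. Squillante, "Linear loss networks," *Queueing Systems*, 2011. doi:10.1007/s11134-011-9230-5.

[9] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, pp. 1141–1164, 1959.

[10] P. Śniady, "Coalescing random walks via the coalescence determinant," arXiv:2602.20043, 2026.

## Appendix

*Proof of Corollary 1.* Put $\sigma=\mu_1+\mu_2$. For $\mu_1\ne\mu_2$ we have $c_1=-c_2=\mu_1\mu_2/(\mu_2-\mu_1)$, and the four terms of (5) add up to

$$L(s,t)=\frac{2\mu_1^2\mu_2^2\,(2\sigma+2t+s)}{(\sigma+s)(2\mu_1+s)(2\mu_2+s)(\mu_1+t)(\mu_2+t)}.$$

By continuity in the rates, this also holds for $\mu_1=\mu_2$. From (4),

$$\begin{aligned}\frac1{\lambda p}&=\frac1\lambda+\frac1{\mu_1}+\frac1{\mu_2}-\frac1{\lambda+\sigma},\\ \mathbb E[\min(X,X')\mid H]&=\frac1\sigma+\frac1{2\mu_1}+\frac1{2\mu_2}-\frac1{2(\lambda+\sigma)},\\ \mathbb E[\max(X,X')\mid H]&=\mathbb E[\min(X,X')\mid H]+\frac1{\lambda+\mu_1}+\frac1{\lambda+\mu_2}-\frac1{\lambda+\sigma}.\end{aligned}$$

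Substituting these in (2) and (3) gives the two formulas. ∎
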